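# One Bit, One Random Direction: The Exact Error Floor of Sign Voting in Zeroth-Order Fine-tuning Over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Sign-pAirZero*, clients vote over the air on the sign of a directional derivative along a shared Gaussian direction. Its analysis assumes that a vote is wrong with probability at most one half, a property so far supported by experiments. We determine how often this property fails and what the failure costs, assuming only that the per-sample gradient covariance has operator norm at most $\lambda$ and trace at most $\tau$. For batch size $b$, both answers are governed by
$$\beta^2=\lambda\big[(e\tau/\lambda)^{1/(2b+1)}-1\big].$$
The worst-case fraction of directions on which the property fails is of order $\min\{1,\beta/\|\nabla F\|\}$. The worst-case optimality gap under the Polyak-Łojasiewicz condition with constant $M$ is of order $\beta^2/(2M)$, for every number of clients and every level of channel noise. For a fixed number of clients, its leading constant tends to one as $b$ and $\tau/\lambda$ grow. Small gradient norm $\varepsilon$ thus needs batches of order $\lambda\ln(e\tau/\lambda)/\varepsilon^2$, whereas coordinate-wise voting needs order $\tau/\varepsilon^2$.

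## I. Introduction

Zeroth-order (ZO) optimization fine-tunes large language models with the memory needed for inference [3]. If all clients perturb the model along the same pseudo-random direction, each can report a single bit [2]. *Sign-pAirZero*, proposed by Cai et al. [1], adds these bits over the air and uses channel noise for differential privacy (DP).

The analysis in [1, Lemma 2] assumes that the sign-reversing probability of a vote is at most some $e_0\le 1/2$. Its authors remark that this is hard to justify in theory, and they report nearly symmetric histograms of gradient projections. The usual ways around such an assumption fit this setting poorly:

- **Symmetric noise** assumes the phenomenon that needs explaining.
- **Momentum and error feedback** keep an extra vector of the size of the model.
- **Large batches** grow with the total noise variance, summed over all parameters.

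We ask whether the random direction itself makes the vote reliable, and by exactly how much. Our contributions are as follows:

- **A Mean-Median Inequality for Random Directions:** The median of the projected batch noise is typically $O(\beta)$, although its standard deviation can be $\sqrt{\tau/b}$. This gives the exact order of the fraction of directions on which the assumption of [1] fails. No symmetry, density or higher moment is assumed.
- **Convergence with Small Batches:** The unmodified algorithm reaches any gradient norm above a constant multiple of $\beta$. Majority voting has a linear speedup in the number of clients.
- **The Exact Error Floor:** A quadratic problem matches this guarantee for every batch size, and asymptotically matches its leading constant.

Section II reviews related works and Section III gives the model. Section IV treats sign reversal, Section V proves convergence, and Section VI determines the error floor. Section VII concludes. Proofs are in the Appendix.

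## II. Related Works

### A. Sign-Based and Normalized Methods

FeedSign [2] and *Sign-pAirZero* [1] assume a bound on the sign-reversing probability, as does the coordinate-wise analysis in [7]. For signSGD, the basic guarantees use large batches or unimodal symmetric noise [4], [6]. Error feedback [8], momentum [9] and noise injection [10] reduce the bias by changing the algorithm. Even unbiased signs can have a biased majority [11].

For normalized SGD, Hübler et al. [5] prove an error term of order $\sqrt{\tau/b}$ and a matching lower bound when only the total variance is constrained. Our scale $\beta$ has this order when $\tau/\lambda$ is bounded. For large $b$, it replaces $\tau/\lambda$ by its logarithm.

### B. Medians in High Dimension

Averaging the votes gives, in expectation, a normalized gradient step, whose bias is that of a geometric median. Minsker and Strawn [12, Theorem 3.3] bound this bias by the square root of the covariance norm times a ratio of negative moments. They control the ratio through density and small-ball assumptions. Schwank and Drton [13] treat weakly dependent coordinates.

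The idea that the operator norm can replace the trace, through inverse-norm weights, is due to [12]. We need no assumption beyond second moments. We also treat the majority vote, whose mean update is not a normalized gradient.

### C. Typical Projections

Most projections of a high-dimensional law are close to a Gaussian scale mixture [14]–[17]. Our use of two independent copies of the noise comes from this theory. For $b=1$, its Lévy-distance estimates should also give our median bound up to logarithms. For general $b$ we need an error that is small *relative* to the probability of a short interval, and we obtain it from the product structure of a batch.

## III. System Model

Throughout, $c,C,C_0,\dots$ are positive absolute constants, and $c,C$ may change between lines. The symbol $N$ denotes an independent standard normal variable. Ties in a sign are broken by a fair coin, so $\operatorname{sign}(0)=0$ inside expectations.

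### A. Learning Model

There are $K$ clients minimizing $F(w)=\mathbb E f(w;\text{sample})$ over $\mathbb R^d$. At iteration $t$, they share a fresh $z\sim\mathcal N(0,I_d)$. Each independently draws $b$ i.i.d. samples from the common distribution. Its batch gradient is
$$g+\bar\xi,\qquad g=\nabla F(w^{(t)}),\qquad \bar\xi=\frac1b\sum_{i=1}^b\xi_i,$$
and its vote is $s_k=\operatorname{sign}(z^\top(g+\bar\xi))$.

As in the analysis of the sign method in [1], clients are identically distributed and the finite difference is identified with the directional derivative. This identification is exact for quadratic sample losses.

**Assumption 1 (Noise covariance).** At every $w$, we have $\mathbb E\xi_i=0$, $\mathbb E\xi_i\xi_i^\top\preceq\lambda I$ and $\mathbb E\|\xi_i\|^2\le\tau$, where $0<\lambda\le\tau$.

We write
$$\rho=\tau/\lambda,\qquad \ell=\ln(e\rho),\qquad \beta^2=\lambda\big(e^{\ell/(2b+1)}-1\big).$$

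### B. Communication Model

After channel inversion, the server observes $y=\sum_ks_k+\nu N$. The level $\nu\ge0$ includes channel noise and artificial noise. The update is $w^{(t+1)}=w^{(t)}-\eta_t\hat p\,z$. We cover both receivers appearing in [1] and assign a gain $\Gamma$ to each:

| Receiver | $\hat p$ | $\Gamma$ |
|---|---|---|
| Majority | $\operatorname{sign}(y)$ | $K/\sqrt{K+\nu^2}$ |
| Linear | $y/\sqrt{K^2+\nu^2}$ | $K/\sqrt{K^2+\nu^2}$ |

Our scaling of the linear receiver only rescales the learning rate. In both cases, $\mathbb E[\hat p^2\mid z]\le1$ and $\mathbb E[\hat p^4\mid z]\le3$.

Given $z$, the mean vote and the sign-reversing probability are
$$\Phi(z)=\mathbb E_\xi\operatorname{sign}\big(z^\top(g+\bar\xi)\big),\qquad P_{\rm rev}(z)=\tfrac12\big(1-\operatorname{sign}(z^\top g)\Phi(z)\big).$$

**Remark 1 (No uniform margin).** Suppose $d\ge2$ and the noise has a density. Then $\Phi$ is continuous and odd on the sphere, so it vanishes somewhere. Hence no $e_0<1/2$ bounds $P_{\rm rev}$ in all directions, and we must instead count the bad directions.

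## IV. Sign Reversal Along a Random Direction

For $x\in\mathbb R$, let
$$S_x(z)=\mathbb E_\xi\operatorname{sign}(x+z^\top\bar\xi),\qquad m(x)=\mathbb E_zS_x(z).$$

**Theorem 1 (Mean-Median Inequality).** Under Assumption 1, for all $x\ge C_0\beta$,
$$\operatorname{Var}_zS_x(z)\le C\,\frac{\beta^2}{x^2}\,m(x)^2,\qquad m(x)\ge\frac{2x}{3\sqrt{x^2+\tau/b}}. \tag{1}$$
Consequently, if $\operatorname{med}(z)$ is a median of $z^\top\bar\xi$ given $z$, then
$$\mathbb P_z\big(|\operatorname{med}(z)|>x\big)\le C\beta^2/x^2\qquad\text{for all }x>0 .$$

*Proof.* See Appendices A and B. ∎

The classical inequality bounds the median by the standard deviation, which can be about $\sqrt{\tau/b}$. Theorem 1 gives order $\lambda^{1/3}\tau^{1/6}$ for $b=1$ and order $\sqrt{\lambda\ell/b}$ for $b\ge\ell$.

**Theorem 2 (Fraction of Reversed Directions).** Under Assumption 1, for every $g\ne0$,
$$\mathbb P_z\big(P_{\rm rev}(z)\ge\tfrac12\big)\le C\min\{1,\beta/\|g\|\}.$$
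Conversely, for all $\lambda,\tau,b$ and every value of $\|g\|>0$, there is an instance with
$$\mathbb P_z\big(P_{\rm rev}(z)>\tfrac12\big)\ge c\min\{1,\beta/\|g\|\}.$$

*Proof.* See Appendix C for the upper bound and Appendix G for the lower bound. ∎

## V. Convergence and Optimality Gap Analysis

Let $F^*=\inf F>-\infty$ and $G^{(t)}=F(w^{(t)})-F^*$.

**Assumption 2 (Smoothness with effective rank $r$).** For every $w$, there is a matrix $0\preceq H_w\preceq LI$ with $\operatorname{tr}H_w\le Lr$ such that
$$F(w+v)\le F(w)+\nabla F(w)^\top v+\tfrac12v^\top H_wv\quad\text{for all }v.$$

**Assumption 3 (Polyak-Łojasiewicz property).** For some $M>0$ and all $w$, $\|\nabla F(w)\|^2\ge2M(F(w)-F^*)$.

Assumption 2 is a global form of the effective-rank condition in [1], [3]. Every $L$-smooth function satisfies it with $r=d$.

Theorem 2 alone does not give descent, since a few badly reversed directions could outweigh many barely correct ones. The next lemma rules this out. Define
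$$\chi(x)=\min\Big\{1,\frac{\Gamma x}{\sqrt{x^2+\tau/b}}\Big\}.$$

**Lemma 1 (Descent).** Under Assumption 1, the following hold for either receiver and all $\nu\ge0$.

(a) For every $K$, if $\|g\|\ge C_1\beta$, then $\mathbb E[\hat p\,z^\top g]\ge c_1\|g\|\chi(\|g\|)$.

(b) Fix $K$ and $\delta\in(0,1)$. If $\min\{b,\rho\}$ is large enough in terms of $K$ and $\delta$, the same bound holds whenever $\|g\|\ge\beta/(1-\delta)$, with a constant $c_\delta>0$ in place of $c_1$.

*Proof.* See Appendices D and E. ∎

**Theorem 3 (Convergence of *Sign-pAirZero*).** Suppose Assumptions 1 and 2 hold and $\varepsilon\ge C_1\beta$. Take $\eta_t=c_1\varepsilon\chi(\varepsilon)/(Lr)$, and let $T_\varepsilon$ be the first $t$ with $\|\nabla F(w^{(t)})\|\le\varepsilon$. Then
$$\mathbb ET_\varepsilon\le\frac{CLrG^{(0)}}{\varepsilon^2}\Big[1+\frac1{\Gamma^2}\Big(1+\frac{\tau}{b\varepsilon^2}\Big)\Big].$$

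*Proof.* See Appendix F. ∎

For the majority receiver, $\Gamma^{-2}=1/K+\nu^2/K^2$. When $\nu^2\le K$, the total variance therefore enters through $\tau/(Kb)$, as it does for unquantized averaging.

**Remark 2 (Privacy).** Changing one client's data moves the sum of votes by at most $2$. With $\nu^2=2T/R_{\sf dp}$, each round is $(R_{\sf dp}/T)$-zero-concentrated DP, and $T$ rounds are $R_{\sf dp}$-zero-concentrated DP [18]. This is constraint (C3) of [1]. By Markov's inequality, the majority receiver then satisfies
$$\mathbb P(T_\varepsilon>T)\le\frac{CLrG^{(0)}}{\varepsilon^2}\Big[\frac1T+\Big(\frac1{KT}+\frac1{K^2R_{\sf dp}}\Big)\Big(1+\frac\tau{b\varepsilon^2}\Big)\Big].$$

## VI. Closing the Optimality Gap via the Batch Size

We now isolate the error that longer training cannot remove. Fix a receiver, the parameters $K,\nu,\lambda,\tau,b$, and positive learning rates with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The *error floor* $\mathcal E$ is the smallest number such that
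$$\limsup_{t\to\infty}\,2M\,G^{(t)}\le\mathcal E\quad\text{almost surely}$$
for every problem satisfying Assumptions 1–3, with any $d,L,r,M$ and $w^{(0)}$.

**Theorem 4 (Exact Error Floor).** For either receiver and all parameter values,
$$c\beta^2\le\mathcal E\le C\beta^2 .$$
For every fixed $K$, uniformly in $\nu$,
$$\mathcal E/\beta^2\to1\qquad\text{as }\min\{b,\rho\}\to\infty .$$
Both lower bounds come from a quadratic problem that does not depend on $K$, $\nu$ or the receiver. On it, the iterates converge almost surely to the same wrong point from every initialization.

*Proof.* See Appendix F for the upper bounds and Appendix G for the lower bounds. ∎

Neither more clients nor more transmit power changes the order of the floor. The batch size does, since
$$\beta\le\varepsilon\iff 2b+1\ge\frac{\ln(e\rho)}{\ln(1+\varepsilon^2/\lambda)}.$$
In particular, fix $K$ and let $\rho\to\infty$ and $\varepsilon^2/\lambda\to0$. The smallest batch size with $\mathcal E\le\varepsilon^2$ is then
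$$b^*=(1+o(1))\,\frac{\lambda\ln\rho}{2\varepsilon^2}.$$
The table evaluates the two scales for $\lambda=1$ and $\rho=10^4$, without absolute constants.

| $b$ | 1 | 4 | 16 | 64 |
|---|---|---|---|---|
| $\tau/b$ | 10000 | 2500 | 625 | 156 |
| $\beta^2$ | 29.1 | 2.11 | 0.363 | 0.082 |

**Remark 3 (The random direction is essential).** Place the scalar noise of Case 2 in Appendix G independently in $\lfloor\rho\rfloor$ coordinates. By the argument given there, coordinate-wise majority voting converges to a point where each of these gradient coordinates has square at least $c\lambda/b$. Its floor is therefore at least $c\tau/b$.

**Remark 4 (Heterogeneous populations).** Suppose participants are drawn independently from a population in each round. Treating a participant's whole batch gradient as one sample, all results apply with $b=1$. The parameters $\lambda,\tau$ then bound the combined between-client and within-client covariance.

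## VII. Concluding Remarks

A shared Gaussian direction makes one-bit voting reliable down to gradient norm of order $\beta$, and in the worst case no further. This replaces the sign-reversal assumption of [1] by a theorem under second moments alone.

The leading constant is proved for fixed $K$, while the order bounds are uniform in $K$. We have not treated a fixed set of heterogeneous clients or the finite-difference error for non-quadratic losses.

## Appendix

Dividing the noise by $x$ divides $\beta$ by $x$ and preserves $\rho$. We use this scaling repeatedly.

### A. A Weighted Covariance Bound

Let
$$V=\frac1{b^2}\sum_i\|\xi_i\|^2,\qquad U=\|\bar\xi\|^2-V=\frac1{b^2}\sum_{i\ne j}\xi_i^\top\xi_j .$$
For $x>0$, define
$$W_x=\frac{x}{\sqrt{x^2+V}},\qquad \alpha_x=\mathbb EW_x,\qquad \mathcal A_x=\{|U|\le(x^2+V)/2\}.$$
Jensen's inequality gives $\alpha_x\ge x/\sqrt{x^2+\tau/b}$. On $\mathcal A_x$,
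$$\tfrac12(x^2+V)\le x^2+\|\bar\xi\|^2\le\tfrac32(x^2+V). \tag{2}$$
We omit the subscript when $x=1$.

**Lemma 2.** Under Assumption 1:

(i) If $x\ge\beta$, then $\mathbb E[W_x\bar\xi\bar\xi^\top]\preceq9\beta^2\alpha_xI$.

(ii) If $x\ge3\beta$, then $\mathbb P(\mathcal A_x^c)\le C\alpha_x\beta^2/x^2$.

*Proof.* Scale so that $x=1$, and hence $\beta\le1$.

*Step 1: scalar estimates.* Put $h=e^{\ell/(2b+1)}$ and $\omega=1/b+3/\ell\le4$. Since $h/(h-1)\le1+(2b+1)/\ell$ and $h^{2b+1}=e\rho$,
$$\frac{\lambda h}b\le\omega\beta^2,\qquad \alpha^{-2}\le1+\frac{\rho\lambda}b\le1+\frac{4\rho}h\le e\,h^{2b}. \tag{3}$$
Thus $\alpha^{-1/b}\le(1+1/b)h$, and
$$\kappa^2:=\lambda\big(\alpha^{-1/b}-1+1/b\big)\le\beta^2+2\lambda h/b\le9\beta^2 .$$

*Step 2: tilting.* For $s\ge0$, let $q_s=\mathbb Ee^{-s\|\xi_1\|^2/b^2}$ and $Z_s=q_s^b=\mathbb Ee^{-sV}$. Let $\mathbb P_s$ have density $e^{-sV}/Z_s$.

Under $\mathbb P_s$, the samples are still i.i.d. Each has a density $D\le1/q_s$ with respect to its original law, so $\mathbb E(D-1)^2\le1/q_s-1$. Its mean is $\mu_s=\mathbb E[(D-1)\xi_1]$. Writing $Q_s=\mathbb E_s\xi_1\xi_1^\top$ and using Cauchy-Schwarz, we get
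$$\|\mu_s\|^2\le\lambda(1/q_s-1),\qquad Q_s\preceq(\lambda/q_s)I. \tag{4}$$
With $k_s=\lambda(1/q_s-1+1/b)$, it follows that
$$\|\mu_s\|^2\le k_s,\qquad \frac{Q_s}b\preceq k_sI,\qquad \mathbb E_s\bar\xi\bar\xi^\top=\frac{Q_s}b+\Big(1-\frac1b\Big)\mu_s\mu_s^\top\preceq k_sI .$$

Let $\pi_j$ be the Gamma law with shape $j$ and rate one. Then $(1+V)^{-j}=\int e^{-sV}\pi_j(ds)$. In particular, $\int Z_s\,d\pi_{1/2}=\alpha$, and $\int Z_s\,d\pi_j\le\alpha$ for $j=1,2$.

By Jensen's inequality, $\int q_s^{b-1}d\pi_{1/2}\le\alpha^{1-1/b}$. Therefore
$$\mathbb E[W\bar\xi\bar\xi^\top]\preceq\Big(\int Z_sk_s\,d\pi_{1/2}\Big)I\preceq\alpha\kappa^2I,$$
which proves (i).

*Step 3: cross terms.* For (ii), we have $\kappa\le1$. We may assume $b\ge2$, since otherwise $U=0$. Expand $U^2$ according to whether two index pairs share two, one or no indices. Since $\mathbb E_sV=\operatorname{tr}Q_s/b$,
$$\mathbb E_sU^2\le\frac{2\operatorname{tr}Q_s^2}{b^2}+\frac{4\mu_s^\top Q_s\mu_s}b+\|\mu_s\|^4\le2k_s\mathbb E_sV+5k_s^2 .$$

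For $y\ge1$, concavity gives $y^{1/b}\le1+(2/b)(\sqrt y-1)$. Also $1/q_s=\alpha^{-1/b}(\alpha/Z_s)^{1/b}$ and $\lambda\alpha^{-1/b}/b\le\kappa^2$. Together these imply
$$k_s\le2\kappa^2\max\{1,\sqrt{\alpha/Z_s}\}.$$
Hence $\int Z_sk_s^2\,d\pi_2\le8\kappa^4\alpha$. Using $Z_s\mathbb E_sV=-Z_s'$ and integrating by parts,
$$\begin{aligned}\int Z_sk_s\mathbb E_sV\,d\pi_2&\le-2\kappa^2\int_0^\infty se^{-s}\big(Z_s+2\sqrt{\alpha Z_s}\big)'ds\\&\le2\kappa^2\int_0^\infty e^{-s}(2Z_s+\alpha)\,ds\le6\kappa^2\alpha .\end{aligned}$$
Finally, Markov's inequality gives
$$\mathbb P(\mathcal A^c)\le4\,\mathbb E\frac{U^2}{(1+V)^2}=4\int Z_s\mathbb E_sU^2\,d\pi_2\le208\,\kappa^2\alpha.\qquad∎$$

### B. Proof of Theorem 1

Scale so that $x=1$, and let $R=\sqrt{1+\|\bar\xi\|^2}$. Then
$$m(1)=\mathbb P\big(|N|\,\|\bar\xi\|\le1\big)\ge\tfrac23\,\mathbb E[1/R].$$
Jensen's inequality gives the second part of (1). By (2), $\mathbb E[1/R]\ge\sqrt{2/3}\,(\alpha-\mathbb P(\mathcal A^c))$. For $C_0$ large, Lemma 2(ii) thus gives, in unscaled form,
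$$m(x)\ge c\,\alpha_x\qquad(x\ge C_0\beta). \tag{5}$$

For $\sigma>0$, expand $\operatorname{sign}(1+\sigma N)$ in orthonormal Hermite polynomials, with coefficients $a_j(\sigma)$. With $\varphi$ the normal density,
$$\frac{a_1(\sigma)}\sigma=\frac{2\varphi(1/\sigma)}\sigma\le\frac C{\sqrt{1+\sigma^2}},$$
$$\sum_{j\ge1}a_j(\sigma)^2\le\min\{1,4\mathbb P(N>1/\sigma)\}\le\frac{C\sigma^4}{(1+\sigma^2)^2}.$$
Let $v,v'$ have norms $\sigma,\sigma'$ and angle $\vartheta$. The covariance of $\operatorname{sign}(1+z^\top v)$ and $\operatorname{sign}(1+z^\top v')$ equals $\sum_{j\ge1}a_j(\sigma)a_j(\sigma')\cos^j\vartheta$. By Cauchy-Schwarz on the terms $j\ge2$, it is at most
$$\frac{a_1(\sigma)a_1(\sigma')}{\sigma\sigma'}\,v^\top v'+\frac{C\,(v^\top v')^2}{(1+\sigma^2)(1+\sigma'^2)} .$$
Zero vectors contribute no covariance.

Let $S^{\mathcal A}(z)=\mathbb E_\xi[1_{\mathcal A}\operatorname{sign}(1+z^\top\bar\xi)]$, and let primes denote an independent batch. Then
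$$\operatorname{Var}S^{\mathcal A}\le\Big\|\mathbb E\Big[1_{\mathcal A}\frac{a_1(\|\bar\xi\|)}{\|\bar\xi\|}\bar\xi\Big]\Big\|^2+C\,\mathbb E\Big[1_{\mathcal A}1_{\mathcal A'}\frac{(\bar\xi^\top\bar\xi')^2}{R^2R'^2}\Big].$$

On $\mathcal A$, we have $1/R\le\sqrt2\,W$. For a unit vector $v$, Lemma 2(i) and Cauchy-Schwarz give $\mathbb E[W|v^\top\bar\xi|]\le3\alpha\beta$. So the first term is at most $C\alpha^2\beta^2$.

For the second term, use $2/(R^2R'^2)\le1/(RR'^3)+1/(R^3R')$ and symmetry. Applying Lemma 2(i) conditionally on the second batch bounds the expectation by
$$9\sqrt2\,\alpha\beta^2\;\mathbb E\big[1_{\mathcal A'}\|\bar\xi'\|^2/R'^3\big]\le18\,\alpha^2\beta^2 .$$
Moreover, $|S_1-S^{\mathcal A}|\le\mathbb P(\mathcal A^c)\le C\alpha\beta^2$. Hence $\operatorname{Var}S_1\le C\alpha^2\beta^2$, and (5) proves (1).

If $|\operatorname{med}(z)|>x$, then $S_x(z)\le0$ or $S_x(-z)\le0$. Chebyshev's inequality gives the median bound for $x\ge C_0\beta$. For smaller $x$ it is trivial. ∎

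### C. Proof of the Upper Bound in Theorem 2

Here and in Appendices D and E, write
$$\gamma=\|g\|,\qquad u=g/\gamma,\qquad z=\zeta u+z_\perp,\qquad \bar\xi=Yu+X,$$
with $z_\perp,X\perp u$. The projected samples also satisfy Assumption 1. So Theorem 1 applies to
$$S_x^\perp(z_\perp)=\mathbb E_\xi\operatorname{sign}(x+z_\perp^\top X),$$
whose mean is at least $m(x)$ for $x>0$. By (5), there is $c_2>0$ such that
$$\mathbb P\big(S^\perp_x(z_\perp)\le c_2\alpha_x\big)\le C\beta^2/x^2\qquad(x\ge C_0\beta). \tag{6}$$

We may assume $\gamma\ge C_0\beta$. Since $\Phi$ is odd, it suffices to bound $\mathbb P(\zeta>0,\Phi\le0)$. For $\zeta>1$, we have $\Phi(z)\ge S_\gamma(z)$, so this range contributes at most $C\beta^2/\gamma^2$.

Now fix $\zeta\in(0,1]$ with $x:=\gamma\zeta/2\ge C_0\beta$, and scale so that $x=1$. Then
$$\Phi=\mathbb E_\xi\operatorname{sign}(2+\zeta Y+z_\perp^\top X).$$
This sign is smaller than $\operatorname{sign}(1+z_\perp^\top X)$ only on the event
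$$\mathcal B=\{|Y|\ge1,\ |z_\perp^\top X|\le|Y|\}.$$
Thus $\Phi\ge S_1^\perp-2\mathbb P(\mathcal B\mid z_\perp)$.

Given a batch with $|Y|\ge1$, the probability of $\mathcal B$ is at most $\min\{1,|Y|/\|X\|\}\le\sqrt3\,|Y|/R$. By Lemma 2,
$$\mathbb P(\mathcal B)\le\mathbb P(\mathcal A^c)+\sqrt6\,\mathbb E[WY^2]\le C\alpha\beta^2 .$$
Markov's inequality and (6) now give, in unscaled form,
$$\mathbb P(\Phi\le0\mid\zeta)\le C\min\{1,\beta^2/(\gamma\zeta)^2\}.$$
This bound is trivial when $\gamma\zeta/2<C_0\beta$. Its integral over $(0,1]$ is at most $C\beta/\gamma$. ∎

### D. Proof of Lemma 1(a)

*Step 1: the receiver.* Given $z$, the votes are i.i.d. with mean $\Phi(z)$. Hence $\mathbb E[\hat p\mid z]=\Psi(\Phi(z))$ for an odd nondecreasing function $\Psi$.

Let $\psi(v)=\min\{1,\Gamma v\}$ for $v\ge0$. It satisfies $\psi(sv)\le\max\{1,s\}\psi(v)$ for $s\ge0$. We claim that
$$c\,\psi(v)\le\Psi(v)\le C\psi(v)\quad(0\le v\le1),\qquad \operatorname{Lip}(\Psi)\le2K\min\{1,\Gamma\}. \tag{7}$$
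For the linear receiver, $\Psi(v)=\Gamma v$ with $\Gamma\le1$, so this is immediate.

For the majority receiver, let $J=\sum_ks_k$ and $\phi(j)=\mathbb E\operatorname{sign}(j+\nu N)$. For $j>0$,
$$\tfrac23\min\{1,j/\nu\}\le\phi(j)\le\min\{1,j/\nu\}.$$
By continuity, take $v<1$, and put $\theta=\operatorname{artanh}v$. Since $\mathbb P(J=j)=e^{2\theta j}\mathbb P(J=-j)$,
$$\Psi(v)=\mathbb E\big[\tanh(\theta|J|)\,\phi(|J|)\big].$$
This is at most $1$ and at most $\mathbb EJ/\nu=Kv/\nu$. When $v\sqrt K\le1/2$, it is also at most $\theta\,\mathbb E|J|\le3v\sqrt K$. These three bounds give $\Psi\le C\psi$.

Next, $j_0^2:=\mathbb EJ^2\ge\max\{K,K^2v^2\}$ and $\mathbb EJ^4\le Cj_0^4$. The Paley-Zygmund inequality gives $\mathbb P(|J|\ge j_0/2)\ge c$. Therefore
$$\Psi(v)\ge c\min\{1,vj_0\}\min\{1,j_0/\nu\}\ge c\,\psi(v).$$

Finally, votes with means $v,v'$ can be coupled to differ in $K|v-v'|/2$ places on average. Each difference changes $\phi(J)$ by at most $2\min\{1,1/\nu\}$. Since $\Gamma\ge(1+\nu^2)^{-1/2}$, the Lipschitz bound follows.

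*Step 2: the mean update.* By oddness,
$$\mathbb E[\hat p\,z^\top g]=2\gamma\,\mathbb E\big[\zeta1_{\zeta>0}\Psi(\Phi(z))\big].$$
Write $m=m(\gamma)$. For $C_1$ large, Theorem 1 shows that $\{\zeta\ge1,\ S_\gamma(z)\ge m/2\}$ has probability at least $0.1$. On this event $\Phi\ge m/2$. So the positive part of the integrand contributes at least $c\,\psi(m)$.

If $\zeta>0$ and $\Phi(z)<0$, then $\Phi(z)\ge S_{-\gamma}(z)=-S_\gamma(-z)$. Hence
$$|\Psi(\Phi(z))|\le C\psi(m)\big(1+|S_\gamma(-z)|/m\big).$$
By (1), the right side has $L^2$ norm at most $C\psi(m)$. Hölder's inequality with exponents $4,4,2$ and Theorem 2 bound the negative part by $C\psi(m)(\beta/\gamma)^{1/4}$.

For $C_1$ large, the difference is at least $c\,\psi(m)$. By (1), $\psi(m)\ge\frac23\chi(\gamma)$. ∎

### E. Proof of Lemma 1(b)

Scale so that $\gamma=1$, and hence $\beta\le1-\delta$. Recall $\omega=1/b+3/\ell$, which we may take small in terms of $K$ and $\delta$. Let
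$$\mathcal D=\{1+Y<\delta/4\},\qquad \theta=49\omega/\delta^2 .$$

*Step 1: $\mathcal D$ has small weight.* Consider $s$ with $Z_s\ge\omega\alpha$. By (3) and $\omega\ge1/b$,
$$1/q_s\le h\,(e/\omega)^{1/b}\le h\big(1+2\ln(e/\omega)/b\big)\le3h .$$
Then (3) and (4) give
$$\|\mu_s\|^2\le\beta^2\big(1+2\omega\ln(e/\omega)\big)\le(1-\delta/2)^2,\qquad \operatorname{Var}_sY\le3\omega .$$
By Chebyshev's inequality, $\mathbb P_s(\mathcal D)\le48\omega/\delta^2$. The other values of $s$ contribute at most $\omega\alpha$ to the following integral, so
$$\mathbb E[W1_{\mathcal D}]=\int Z_s\mathbb P_s(\mathcal D)\,d\pi_{1/2}\le\theta\alpha .$$

*Step 2: a monotone approximation.* Define
$$\tilde\Phi(\zeta,z_\perp)=\mathbb E_\xi\operatorname{sign}\big(\zeta\max\{1+Y,\delta/4\}+z_\perp^\top X\big).$$
On $\mathcal D$, we have $|Y|\ge\max\{|1+Y|,3/4\}$. So the signs defining $\Phi$ and $\tilde\Phi$ differ only if $\mathcal D$ holds and $|z_\perp^\top X|\le|\zeta Y|$. Given the batch and $\zeta$, the latter event has probability at most $\sqrt2(1+|\zeta|)|Y|/\|\bar\xi\|$. Thus
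$$\mathbb E\big[|\zeta|\,|\Phi-\tilde\Phi|\big]\le C\,\mathbb E\big[1_{\mathcal D}|Y|/\|\bar\xi\|\big].$$

Take $x=\theta^{-1/4}\ge3$. Since $\alpha_x\le x\alpha$, Lemma 2(ii) gives $\mathbb P(\mathcal A_x^c)\le C\alpha/x$. On $\mathcal D\cap\mathcal A_x$, inequality (2) and $\|\bar\xi\|\ge3/4$ give $1/\|\bar\xi\|\le CxW$. By Cauchy-Schwarz and Lemma 2(i),
$$\mathbb E\big[|\zeta|\,|\Phi-\tilde\Phi|\big]\le\frac{C\alpha}x+Cx\sqrt{\mathbb E[W1_{\mathcal D}]\,\mathbb E[WY^2]}\le C\alpha\theta^{1/4}. \tag{8}$$

*Step 3: descent.* The function $\tilde\Phi$ is nondecreasing in $\zeta$. Hence the integrand on the right of
$$\mathbb E[\zeta\Psi(\tilde\Phi)]=\mathbb E\Big[\zeta1_{\zeta>0}\Big(\Psi(\tilde\Phi(\zeta,z_\perp))-\Psi(\tilde\Phi(-\zeta,z_\perp))\Big)\Big]$$
is nonnegative.

By (6), for a large absolute $x_0\ge1$, both $S_{x_0}^\perp(\pm z_\perp)$ exceed $c_2\alpha$ with probability at least $1/2$. If also $\zeta\ge4x_0/\delta$, then
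$$\tilde\Phi(\zeta,z_\perp)\ge c_2\alpha,\qquad \tilde\Phi(-\zeta,z_\perp)\le-c_2\alpha .$$
Since $\zeta$ and $z_\perp$ are independent, $\mathbb E[\zeta\Psi(\tilde\Phi)]\ge2c_\delta\psi(\alpha)$ for some $c_\delta>0$.

By (7), (8) and $\min\{1,\Gamma\}\alpha\le\psi(\alpha)$, replacing $\tilde\Phi$ by $\Phi$ costs at most $CK\theta^{1/4}\psi(\alpha)$. For small $\omega$, this leaves at least $c_\delta\psi(\alpha)\ge c_\delta\chi(1)$. ∎

### F. Proof of Theorem 3 and the Upper Bounds in Theorem 4

In this appendix and the next, $\mathbb E_t$ denotes expectation given the past iterates. Assumption 2 gives $G^{(t+1)}\le G^{(t)}+\Delta_t$, where
$$\Delta_t=-\eta_t\hat p\,z^\top g+\tfrac12\eta_t^2\hat p^2\,z^\top H_{w^{(t)}}z .$$
With the learning rate of Theorem 3, Lemma 1(a) gives, for $t<T_\varepsilon$,
$$\mathbb E_t\Delta_t\le-\frac{c_1^2\varepsilon^2\chi(\varepsilon)^2}{2Lr}.$$
Summing up to $T_\varepsilon$ and using $G^{(t)}\ge0$ proves Theorem 3.

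For Theorem 4, we use the Robbins-Siegmund theorem [19] in the following form. Let $A_t,B_t\ge0$ be adapted, let $\epsilon_t\ge0$ be summable constants, and suppose
$$\mathbb E_tA_{t+1}\le(1+\epsilon_t)A_t-B_t+\epsilon_t .$$
Then almost surely $A_t$ converges and $\sum B_t<\infty$.

Take $\varepsilon=C_1\beta$, or $\varepsilon=\beta/(1-\delta)$ in the setting of Lemma 1(b). Put $D_t=(G^{(t)}-\varepsilon^2/(2M))_+$, so that $D_{t+1}^2\le(D_t+\Delta_t)^2$.

If $D_t>0$, Assumption 3 gives $\|g\|>\varepsilon$. Lemma 1 then gives $\mathbb E_t\Delta_t\le-c'\eta_t+\eta_t^2Lr/2$, with $c'>0$ independent of $t$. In all cases,
$$\mathbb E_t\Delta_t^2\le2\eta_t^2\|g\|^2+5\eta_t^4L^2r^2,\qquad \|g\|^2\le2LG^{(t)}\le2LD_t+L\varepsilon^2/M .$$
Hence, for some $C'$ independent of $t$,
$$\mathbb E_tD_{t+1}^2\le(1+C'\eta_t^2)D_t^2-2c'\eta_tD_t+C'\eta_t^2 .$$
So $D_t$ converges and $\sum\eta_tD_t<\infty$, which forces $D_t\to0$. Thus $\mathcal E\le\varepsilon^2$. Since $\delta$ is arbitrary, both upper bounds follow. ∎

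### G. Proof of the Lower Bounds in Theorems 2 and 4

*The instance.* Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$, with $1\le n\le\rho$. Take $f(w;\xi)=\frac12\|w\|^2+\xi^\top w$, so that $g=w$ and $L=M=1$. For $q\in(0,1)$, put $a^2=\lambda(1/q-1)$ and
$$\xi=\begin{cases}-a\,\mathbf e_1&\text{with probability }q,\\[2pt] \dfrac{aq}{1-q}\,\mathbf e_1+\sqrt{\dfrac\lambda{1-q}}\displaystyle\sum_{j=2}^nN_j\mathbf e_j&\text{with probability }1-q,\end{cases}$$
where the $N_j$ are independent standard normals. The mean is zero and the covariance is $\lambda\sum_{j=1}^n\mathbf e_j\mathbf e_j^\top$. So Assumptions 1–3 hold.

Let $v=w-a\mathbf e_1$, and let $\theta_0\le0.1$ be a small absolute constant fixed below. We choose $n$ and $q$ so that $a\ge c\beta$ and, whenever $z^\top v\ne0$,
$$\operatorname{sign}(z^\top v)\,\Phi(z)\ge p_0(1-\Theta),\qquad \mathbb E\Theta^2\le\theta_0^2 . \tag{9}$$
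Here $p_0>0$ is a constant and $\Theta\ge0$ depends only on $z_1,\dots,z_n$. Choose $\rho_0\ge8$ such that $\ln(2e\ell/\theta_0^2)\le\ell/2$ for all $\rho\ge\rho_0$.

*Case 1: $\rho\ge\rho_0$.* Take
$$n=\lfloor\rho\rfloor,\qquad s=\ell-\ln\frac{2e\min\{b,\ell\}}{\theta_0^2}\in[\ell/2,\ell],\qquad q=e^{-s/(2b+1)} .$$
Let $J\sim\operatorname{Bin}(b,1-q)$ count the samples of the second kind, and let $\tilde z=(z_2,\dots,z_n)$. Given $J$ and $z$, the projected batch gradient has the law of
$$z^\top v+\frac{Ja\,z_1}{b(1-q)}+\frac1b\sqrt{\frac{J\lambda}{1-q}}\,\|\tilde z\|\,N .$$
By oddness, suppose $z^\top v>0$. If $J=0$, the vote is $+1$. If $J\ge1$, its mean is at least $-\sqrt{J/q}\,|z_1|/\|\tilde z\|$. Since $\mathbb E\sqrt J\le\sqrt{b(1-q)}$, the first part of (9) holds with
$$p_0=q^b,\qquad \Theta=\sqrt{\frac{b(1-q)}{q^{2b+1}}}\;\frac{|z_1|}{\|\tilde z\|}.$$
Moreover, $b(1-q)\le\min\{b,\ell\}$ and $\mathbb E\|\tilde z\|^{-2}=1/(n-3)\le2/\rho$. The choice of $s$ therefore gives $\mathbb E\Theta^2\le\theta_0^2$.

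By concavity of $1-e^{-x}$,
$$\frac{a^2}{\beta^2}=\frac{e^{s/(2b+1)}-1}{e^{\ell/(2b+1)}-1}\ge\frac s\ell\,\exp\Big(-\frac{\ell-s}{2b+1}\Big). \tag{10}$$
The right side is bounded below by a positive absolute constant. It tends to one as $\min\{b,\rho\}\to\infty$.

*Case 2: $\rho<\rho_0$.* Take $n=1$ and $q^b=3/4$. With probability $3/4$, the batch gradient equals $v$. So (9) holds with $p_0=1/2$ and $\Theta=0$. Also $a^2\ge\lambda\ln(4/3)/b$ and $\beta^2\le e\rho_0\lambda/b$, which gives $a\ge c\beta$.

*Convergence to the wrong point.* Considering $\Theta\le1/2$ and $\Theta>1/2$ separately, (7) and (9) give
$$\operatorname{sign}(z^\top v)\,\Psi(\Phi(z))\ge\psi(p_0)(c_3-C_3\Theta),$$
where $c_3,C_3$ do not depend on $\theta_0$. Fix $\theta_0\le c_3/(4C_3)$. By Cauchy-Schwarz,
$$\mathbb E[\hat p\,z^\top v]\ge\psi(p_0)\big(c_3\sqrt{2/\pi}-C_3\theta_0\big)\|v\|\ge\tfrac12c_3\psi(p_0)\|v\| .$$
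Therefore
$$\mathbb E_t\|v^{(t+1)}\|^2\le\|v^{(t)}\|^2-c_3\psi(p_0)\,\eta_t\|v^{(t)}\|+(n+1)\eta_t^2 .$$
By the Robbins-Siegmund theorem, $w^{(t)}\to a\mathbf e_1$ almost surely. Thus $2MG^{(t)}\to a^2$ and $\mathcal E\ge a^2$. Together with $a\ge c\beta$ and (10), this proves the lower bounds in Theorem 4.

*Reversed directions.* Take $g=\gamma\mathbf e_0$ with $\gamma>0$. On the event
$$\{\Theta<1,\ z_1\ge1,\ 0<z_0<a/\gamma\},$$
we have $z^\top g>0>z^\top v$. So (9) gives $\Phi(z)<0$, that is, $P_{\rm rev}(z)>1/2$. Since $z_0$ is independent of $(z_1,\Theta)$, the event has probability at least
$$(0.15-\theta_0^2)\cdot c\min\{1,a/\gamma\}\ge c\min\{1,\beta/\gamma\}.$$
This proves the lower bound in Theorem 2. ∎
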